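# The Trade-off Between Dynamic Range and Robustness in Residue Number Systems with Many Moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residue number system can tolerate errors in all of its remainders if its dynamic range is reduced. The trade-off has a closed form for two moduli, while for more moduli it is known as the solution of a search problem. We determine it asymptotically for almost all systems with many moduli. Let $L$ moduli be drawn uniformly from $(M/2,M]$, where $L$ grows faster than every power of $\log M$, and let $\tau\le M/20$ bound the remainder errors. If $L=M^{o(1)}$, the worst-case dynamic range is $(M/2e\tau)^{(1+o(1))L}$ with probability tending to one. If $L=M^{\alpha+o(1)}$ with $0<\alpha<1$, and $M/\tau$ tends to infinity more slowly than every power of $M$, the exponent is multiplied by $1-\rho(1/\alpha)$, where $\rho$ is the Dickman function. We also prove that, for fixed $\eta>0$ and large $L$, there are $L$ pairwise co-prime moduli of size $M$ polynomial in $L$ whose range exceeds $(M/4\tau)^{(1-\eta)L}$ for all $\tau\le M/20$ at once. We do not give an efficient reconstruction algorithm.

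**Index Terms.** Chinese remainder theorem, Dickman function, dynamic range, large sieve, residue number systems, robust reconstruction.

## I. Introduction

The Chinese remainder theorem (CRT) represents an integer by its remainders with respect to several moduli. In phase unwrapping, undersampled frequency estimation and models of grid cells [1], [2], every remainder is measured with an error. One then wants an estimate whose error is no larger than the remainder error bound $\tau$. This is the robust remaindering problem. It raises two questions: how large the dynamic range can be for a given $\tau$, and how the integer can be recovered. This paper addresses the first.

The robust CRT [3] uses moduli with a common factor larger than $4\tau$ and pairwise co-prime cofactors. Its range approaches $4\tau\prod_i(m_i/4\tau)$, but there is room for only about $M/4\tau$ cofactors when the moduli are at most $M$. The multi-stage version [4] allows more general patterns of common factors. Neither method tolerates errors when the moduli are pairwise co-prime.

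Parhami [5] observed that robustness can instead be obtained by reducing the range. Xiao, Xia and Huo [1] found the exact trade-off for two moduli and applied it to larger systems through a cascade. For any number of moduli, H. Xiao et al. [6] expressed the trade-off as a minimum over all integers in the range (see Proposition 1). Guo and Xia [7] recently gave an exact characterization for unequal error bounds. These characterizations do not say how large the range is. The general lower bound in [6] is about $\operatorname{lcm}(m_1,\dots,m_L)^{1/4\tau}$, which is trivial once $\tau$ exceeds $L$. Yan et al. [8] optimized the moduli for $L\le4$ and describe systematic design as open. Random prime moduli were studied in [6], [9], but the elementary count available for primes gives nothing once $\tau L$ exceeds $M$ (see Section II-B).

In this paper, we find the size of the range when there are many moduli, including errors that are a fixed fraction of the moduli. We assume throughout that $\tau\le M/20$ and that $L$ grows faster than every power of $\log M$.

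1. For $L=M^{o(1)}$ random moduli in $(M/2,M]$, the logarithm of the range is asymptotic to $\sum_i\log(m_i/4\tau)$ with probability tending to one (Theorem 1). Thus the formula of the robust CRT holds for typical moduli, with no common factor. The constant $4$ is exact, although the packing bound would permit $2$.
2. For $L=M^{\alpha+o(1)}$, with $0<\alpha<1$ and $M/\tau=M^{o(1)}$, only the moduli having a prime factor larger than about $L$ contribute. This gives the factor $1-\rho(1/\alpha)$. Our two bounds agree when $M/\tau\to\infty$. Otherwise they differ by a factor of two in $\tau$ (Theorem 1).
3. Pairwise co-prime moduli of $O(\log L)$ bits can attain the range $(M/4\tau)^{(1-\eta)L}$ at all error levels simultaneously. If $M/\tau$ is at most a small power of $L$, the size $M=\lceil L^{2+\eta}\rceil$ suffices (Theorem 2). We know of no earlier pairwise co-prime system of polynomial size with range exponential in $L$ and errors proportional to $M$.

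The main tool is an inequality of large sieve type for very sparse sets (Lemmas 1 and 2). It shows that a set of about $\exp(L^{0.6})$ or more integers in the range is nearly equidistributed modulo a typical composite modulus. Its proof combines the collision count of Gallagher's larger sieve [10] with Karatsuba's moments for sums of reciprocals [11], after conditioning on the remainders modulo a small block of primes. Lemma 4 is a determinant argument in the spirit of Helfgott and Venkatesh [12]. The passage from small bias to a Gilbert–Varshamov bound is familiar from randomly punctured codes [13].

Section II states the problem and the known results that we use. Section III studies the distribution of remainders over composite moduli. Section IV treats random moduli, Section V treats pairwise co-prime moduli, and Section VI concludes.

*Notations:* $|x|_m$ is the remainder of $x$ modulo $m$, and $\|x\|_m$ is the distance from $x$ to the nearest multiple of $m$. We write $\|t\|=\|t\|_1$ and $\mathrm e(t)=\exp(2\pi it)$. The prime factors of $m$, with multiplicity, are $P_1(m)\ge P_2(m)\ge\cdots$, completed by ones. The symbol $\mathbb E$ denotes an average, uniform unless stated otherwise. Both $f\ll g$ and $g\gg f$ mean $f=O(g)$. Implied constants may depend on the fixed parameters $w,A,\eta$. We put
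$$T=\log M,\qquad \Gamma=M/\tau .$$

## II. Preliminaries

Let $m_1,\dots,m_L$ be integers in $(M/2,M]$, and let $\tau$ be an integer with $1\le\tau\le M/20$. For an unknown integer $N$ we observe
$$\tilde r_i=|N+\triangle r_i|_{m_i},\qquad \triangle r_i\in\mathbb Z,\quad|\triangle r_i|\le\tau .$$
A reconstruction on $[0,F)$ is *robust* if $|\hat N-N|\le\tau$ for every $N$ in that interval and every choice of the errors.

### A. Method of Position Representation

We call $x$ *close to* $m$ if $\|x\|_m\le2\tau$. Define
$$D(\tau)=\min\{x\in\mathbb Z:\ x>2\tau,\ x\text{ is close to every }m_i\}.$$

**Proposition 1** (cf. [6]). *For a positive integer $F$, robust reconstruction on $[0,F)$ is possible if and only if $F\le D(\tau)$.*

*Proof.* Two integers can produce the same observation exactly when their difference is close to every modulus. If $F\le D(\tau)$, all candidates lie in an interval of length at most $2\tau$, and its rounded midpoint is a robust estimate. If $F>D(\tau)$, then $0$ and $D(\tau)$ share an observation, and no estimate is within $\tau$ of both. ∎

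In [1] and [6] the errors may not wrap around the modulus. By [6, Theorem 3], the range in that model ends at the least $X\ge\min_i m_i$ with $|X|_{m_i}\le4\tau$ for all $i$. This $X$ equals $D(\tau)+2\tau$, so our results apply to both models.

The next statement is the usual packing bound.

**Proposition 2.** *Let $I$ be a set of indices, and let $b,F$ be positive integers. At least*
$$F\prod_{i\in I}\frac{2\tau+1}{m_i}-(2\tau+1)$$
*multiples of $b$ in $(2\tau,bF)$ are close to all $m_i$ with $i\in I$. In particular, if every modulus outside $I$ divides $b$, then*
$$D(\tau)\le4\tau b\prod_{i\in I}\frac{m_i}{2\tau}.\tag{1}$$

*Proof.* Choose independently a random arc of $2\tau+1$ consecutive residues modulo each $m_i$, $i\in I$. For some choice, at least $F\prod_{i\in I}(2\tau+1)/m_i$ of the integers $0,b,\dots,(F-1)b$ lie in all the arcs. Subtract the least of them from each, and discard the differences that are at most $2\tau$. For (1), take $F=\lceil(2\tau+2)\prod_{i\in I} m_i/(2\tau+1)\rceil$. ∎

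### B. Method of Random Selection

For random moduli, one estimates the probability that a fixed $x$ is close to a modulus and then sums over $x$. Counting the prime factors of $x-r$ for $|r|\le2\tau$ bounds this probability by $O(\tau\log x/M)$ for a random prime. Since $\log x$ must reach $L$, the bound is empty when $\tau L\ge M$. For random integers, Vinogradov's method gives
$$\sum_{M/2<m\le M}\mathrm e(x/m)\ll M\exp\big(-cT^3/\log^2x\big)+M^2/x$$
with an absolute $c>0$ [14, Lemma 3]. This saves a factor tending to infinity only when $\log x=o(T^{3/2})$.

We use the following classical results instead.

**Proposition 3.**

1) *(Erdős–Turán [15].) For a finite family of real numbers $t$ and an integer $H\ge1$, the proportion lying in a given arc modulo $1$ differs from the length of the arc by $O\big(1/H+\sum_{h\le H}|\mathbb E_t\,\mathrm e(ht)|/h\big)$.*

2) *(Primes [16].) We have $\pi(u)=\operatorname{li}(u)+O(u\exp(-c\sqrt{\log u}))$ for an absolute $c>0$. Also $\pi(U+V)-\pi(U)\sim V/\log U$ when $U^{1-o(1)}\le V\le U$.*

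3) *(Dickman, Billingsley [17].) For $m$ uniform in $(aM,bM]$, with $0\le a<b$ fixed, the numbers $\log P_i(m)/T$ converge jointly in distribution to variables $V_i$ whose law does not depend on $a,b$. Each $V_i$ is positive and has no atoms, $\sum_i V_i=1$, and $\Pr(V_1\le1/u)=\rho(u)$.*

## III. Remainders with Respect to Composite Moduli

From now on $M\to\infty$, $L\le M$ and $\log L/\log T\to\infty$. Thus $T=L^{o(1)}$.

Let $Z$ be a random integer with finitely many values. A *copy of $Z$ modulo $B$* is a variable $Z'$ drawn afresh from the law of $Z$, conditioned on the observed value of $|Z|_B$.

**Lemma 1.** *Let $\mathcal K$ be a nonempty set of divisors of $B$, and let $\mathcal Q\subset(Q,2Q]$ be a nonempty set of primes not dividing $B$. Let $j\ge1$, and let $Z'$ be a copy of $Z$ modulo $B$. For independent uniform $q\in\mathcal Q$ and $k_1,\dots,k_{2j}\in\mathcal K$, put*
$$\gamma=\Pr(Z\equiv Z'\bmod q),\qquad \beta=\Pr\Big(\sum_{i\le j}\frac1{k_i}=\sum_{i>j}\frac1{k_i}\Big).$$
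*Then, for every function $\zeta$ with $|\zeta|\le1$,*
$$\Big(\mathbb E_{k,q}\Big|\mathbb E_Z\,\zeta(Z)\,\mathrm e\Big(\frac Z{kq}\Big)\Big|\Big)^{2j}\le2Q\gamma\Big(\beta+\frac{\log_2(jB)}{|\mathcal Q|}\Big).$$

*Proof.* Let $S$ be the average on the left. Choose unimodular numbers $u_{k,q}$ that remove the absolute values, and put
$$f_q(n)=\mathbb E_k\,u_{k,q}\,\mathrm e(n/kq).$$
Then $S\le\mathbb E_q\mathbb E_Z|f_q(Z)|$, and $f_q$ has period $Bq$.

Write $Z=t+Bs$ with $0\le t<B$. Let $\nu_{t,q}$ be the law of $s$ modulo $q$, given $t$. Since $q\nmid B$, we have $\mathbb E_{t,q}\sum_s\nu_{t,q}(s)^2=\gamma$, where $t$ has the law of $|Z|_B$. By the inequalities of Jensen and Cauchy–Schwarz,
$$S^{2j}\le\Big(\mathbb E_{t,q}\sum_{s\bmod q}\nu_{t,q}(s)|f_q(t+Bs)|^j\Big)^2\le\gamma\,\mathbb E_{t,q}\sum_{s\bmod q}|f_q(t+Bs)|^{2j}.$$
Expand the last power and sum over $s$. The sum is at most $q$ times the probability that $q$ divides the integer
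$$\sum_{i\le j}B/k_i-\sum_{i>j}B/k_i .$$
This integer is zero with probability $\beta$. Otherwise its absolute value is at most $jB$, so it has at most $\log_2(jB)$ prime factors. Averaging over $q$ finishes the proof. ∎

If $j=1$, then $\beta=1/|\mathcal K|$. If $\mathcal K$ is a fixed multiple of a set of primes larger than $j$, then
$$\beta\le j!/|\mathcal K|^j.\tag{2}$$
Indeed, a relation $\sum_p a_p/p=0$ with $|a_p|<p$ forces every $a_p$ to vanish.

A *cell* is the set of all primes in an interval $(U,(1+T^{-2})U]$, where $U\le M$ is at least a fixed positive power of $L$. By Proposition 3, it has at least $U/T^4$ elements. A *box* is a set
$$\mathcal B=\{g\,p_1\cdots p_w\,q:\ p_i\in\mathcal P_i,\ q\in\mathcal Q\}\subset(M/2,M].$$
Here $w\ge0$ is fixed, and $\mathcal P_1,\dots,\mathcal P_w,\mathcal Q$ are disjoint cells containing no divisor of the cofactor $g$. Their left endpoints are denoted by $U_1,\dots,U_w,Q$. Any two elements of a box have ratio $1+O(T^{-2})$. We use two types of box.

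- *Type I$(A)$*, for a positive integer $A$: $w=4A+4$, all $U_i\ge L$, and $Q\ge L^{2A+2}$.
- *Type II$(\eta)$*, for $0<\eta\le1$: $w=1$, $U_1\ge L^\eta$, and $Q\ge L^{1+\eta}$.

**Lemma 2.** *Let $X$ be a set of integers in $[1,\exp(LT^2)]$, let $|\zeta|\le1$, and put*
$$S=\mathbb E_{m\in\mathcal B}\big|\mathbb E_{x\in X}\,\zeta(x)\,\mathrm e(x/m)\big|.$$
*For large $M$ the following hold.*

1) *If $\mathcal B$ has type I$(A)$ and $|X|\ge\exp(L^{0.6})$, then $S\le L^{-A}$.*

2) *If $\mathcal B$ has type II$(\eta)$ and $|X|\ge\exp(L^{0.6})$, then $S\le L^{-\eta^2/30}$.*

3) *If $\mathcal B$ has type II$(\eta)$ and $|X|\ge\exp(5T^3)$, then $S\le T^{-\eta/12}$.*

*Proof.* Let $\lambda$ be an integer with $T^2\le\lambda\le\min_i|\mathcal P_i|$ and $|X|\ge\exp(4w\lambda T)$. Let $j\le T$, and suppose that $j=1$ or $w=1$.

Split each $\mathcal P_i$ into blocks of between $\lambda$ and $2\lambda$ primes, and fix one block for each $i$. Let $\mathcal K$ consist of the products $gp_1\cdots p_w$ from these blocks. Let $B$ be $g$ times the product of all primes in the blocks. Then $B\le M^{1+2w\lambda}\le|X|/M$.

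Apply Lemma 1 with $Z$ uniform on $X$. We have $\Pr(Z=Z')\le B/|X|\le1/M$. A nonzero difference $Z-Z'$ has $O(LT^2)$ prime factors. Hence $\gamma\ll LT^6/Q$. By (2) and the sentence before it, $\beta\le j!/\lambda^{wj}$. The resulting bound is the same for all choices of blocks, so
$$S^{2j}\ll LT^6\Big(\frac{j!}{\lambda^{wj}}+\frac{\lambda T^5}{Q}\Big).\tag{3}$$

For 1), take $\lambda=\lfloor L^{1/2}\rfloor$ and $j=1$. The right side of (3) is at most $L^{-2A-1/2+o(1)}$.

For 2), take $\lambda=\lfloor L^{\eta/2}\rfloor$ and $j=\lceil6/\eta\rceil\le7/\eta$. The right side is at most $L^{-\eta/2+o(1)}$.

For 3), take $\lambda=\lceil T^2\rceil$ and $j=\lceil2\log L/\log T\rceil$. Then $j!/\lambda^j\le T^{-j}\le L^{-2}$, so the right side is at most $L^{-\eta+o(1)}$. Finally, $j\le3\log L/\log T$. ∎

**Lemma 3.** *Let $\pi_{\mathcal B}(x)$ be the proportion of the elements of a box $\mathcal B$ to which $x$ is close. Consider integers $x\in[1,M^L]$.*

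1) *If $x>2\tau$, then $\pi_{\mathcal B}(x)\le L^{w+1+o(1)}(1/\Gamma+g/M)$.*

2) *Suppose that $\mathcal B$ has type I$(A)$ and $\Gamma\le L^{A-1}$, or that it has type II$(\eta)$ and $\Gamma\le L^{\eta^2/40}$. Then all but at most $\exp(L^{2/3})$ values of $x$ satisfy*
$$\pi_{\mathcal B}(x)\le(1+O(1/T))\,4\tau/m\quad\text{for all }m\in\mathcal B.\tag{4}$$

3) *If $\mathcal B$ has type II$(\eta)$, at most $\exp(5T^3)$ values of $x$ satisfy $|\mathbb E_{m\in\mathcal B}\,\mathrm e(x/m)|>1/10$.*

*Proof.* 1) If $x$ is close to $m$, then $m$ divides $x-r\in[1,2x]$ for some $r$ with $|r|\le2\tau$ and $r\equiv x\bmod g$. There are at most $4\tau/g+1$ such $r$. Each accounts for at most $(\log_22x)^{w+1}$ elements of $\mathcal B$. Also $|\mathcal B|\gg M/(gT^{4w+4})$.

2) Let $\delta$ be the bound in the relevant case of Lemma 2. Then $\delta\le1/(\Gamma T^2)$. Fewer than $\exp(L^{0.6})$ integers $y\in[1,\exp(LT^2)]$ satisfy $|\mathbb E_m\,\mathrm e(y/m)|>\delta$. Otherwise we could take them as $X$, and choose $\zeta$ to make each of these averages positive, contradicting Lemma 2.

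Put $H=\lceil\Gamma T\rceil$. Discard every $x$ for which one of $x,2x,\dots,Hx$ is such a $y$. This removes at most $\exp(L^{2/3})$ values. For the remaining $x$, the Erdős–Turán inequality bounds the discrepancy of the points $x/m$, $m\in\mathcal B$, by $O(1/(\Gamma T))$. Closeness means $\|x/m\|\le2\tau/m$, and $m$ varies only by a factor $1+O(T^{-2})$. This gives (4).

3) Use the same choice of $\zeta$ in Lemma 2, part 3). ∎

A single exceptional integer could still limit the range. The next two lemmas show that every large integer in the range is far from many moduli. The first concerns the folding integers $n_q=\lfloor x/q\rfloor$.

**Lemma 4.** *Let $x,B$ be positive integers, and let $\mathcal P$ and $\mathcal Q\subset(Q,2Q]$ be nonempty finite sets of primes, with $Q\ge1$. Let $Z=n_q$ for uniform $q\in\mathcal Q$, and let $Z'$ be a copy of $Z$ modulo $B$. For uniform $p\in\mathcal P$, the probability $\gamma=\Pr(Z\equiv Z'\bmod p)$ satisfies*
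$$\gamma^2\le\frac{\log_2(2Q^2)}{|\mathcal P|}+\frac{B\,(4Q^2/x+\log_2x+3)}{|\mathcal Q|}.$$

*Proof.* Partition $\mathcal Q$ according to $n_q$ modulo $B$. Choose $q_1$ uniformly, and choose $q_2,q_3$ independently and uniformly in its class. Write $n_i=n_{q_i}$. By Cauchy–Schwarz,
$$\gamma^2\le\Pr(n_1\equiv n_2\equiv n_3\bmod p).$$
Consider the $3\times3$ determinant
$$\Delta=\det(1,\ q_i,\ q_in_i)_{i\le3}=-\det(1,\ q_i,\ |x|_{q_i})_{i\le3}.$$
The second form is, up to sign, twice the area of a triangle in a $Q\times2Q$ rectangle. So $|\Delta|\le2Q^2$. The first form shows that $p\mid\Delta$ whenever the three $n_i$ agree modulo $p$. The triples with $\Delta\ne0$ therefore contribute at most the first term of the bound.

If $\Delta=0$, reduction modulo $q_3$ gives $q_3\mid q_1q_2(n_2-n_1)$. For a given $q_1$, at most $4Q^2/x+1$ primes $q_2$ have $n_2=n_1$. For any other $q_2$, there are at most $2+\log_2x$ possibilities for $q_3$. In a class of size $s$ we thus have
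$$\Pr(\Delta=0)\le(4Q^2/x+\log_2x+3)/s .$$
The expected value of $1/s$ is at most $B/|\mathcal Q|$. ∎

Put $Q_0=M/(4T^{40})$. Let $\mathcal T$ be the set of products $apq$ of primes with
$$a\in(T^{20},1.01T^{20}],\qquad p\in(2T^{20},2.02T^{20}],\qquad q\in(Q_0,1.9Q_0].$$
Then $\mathcal T\subset(M/2,M]$, and $|\mathcal T|\ge M/T^2$ for large $M$.

**Lemma 5.** *There is an absolute $c_0>0$ with the following property. Fix $\varepsilon>0$ and let $M$ be large. For every integer $x$ with $M/4<x\le\exp(M^{1-\varepsilon})$, at least $c_0|\mathcal T|$ elements $m\in\mathcal T$ satisfy $\|x/m\|>1/5$.*

*Proof.* First let $x\ge M\exp(T^{0.3})$. Split the primes $a$ into blocks of between $\lceil T^{0.1}\rceil$ and $2\lceil T^{0.1}\rceil$ elements. The product $B$ of a block is at most $\exp(T^{0.2})$. There are at least $T^{19.5}$ primes $p$, so Lemma 4 gives
$$\gamma^2\ll T^{-18.5}+T\exp(T^{0.2})\Big(\frac{Q_0}{x}+\frac{\log x}{Q_0}\Big)\ll T^{-18}.$$
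Apply Lemma 1 with $Z=n_q$, $\zeta=1$ and $j=300$. Take the block as $\mathcal K$, and the primes $p$ as the set of primes in that lemma. By (2), its right side is
$$\ll T^{20}\cdot T^{-9}\cdot(T^{-30}+T^{-19})\ll T^{-8}.$$
Since $x/(apq)=n_q/(ap)+O(T^{-40})$, it follows that $\mathbb E_{m\in\mathcal T}\,\mathrm e(x/m)=o(1)$. As $\cos(2\pi/5)>0.3$, the proportion of $m$ with $\|x/m\|\le1/5$ is at most $(1+o(1))/1.3$.

Now let $M/4<x<M\exp(T^{0.3})$, and fix $a,p$. As a real variable $u$ runs over $(Q_0,1.9Q_0]$, the quantity $t=x/(apu)$ runs over $[\xi,1.9\xi)$, where $1/4<\xi\ll\exp(T^{0.3})$.

If $\xi\le3/4$, then $\|t\|>1/5$ on $[\xi,\xi+0.05)$. If $\xi>3/4$, the interval has length above $0.67$, and $\|t\|>1/5$ on at least three tenths of it. In both cases the corresponding $u$ form a union of $O(\exp(T^{0.3}))$ intervals of total length $\gg Q_0$. By the prime number theorem with the error term in Proposition 3, these intervals contain a positive proportion of the primes $q$. ∎

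If $\|x/m\|>1/5$, then $\|x\|_m>M/10\ge2\tau$. If $2\tau<x\le M/4$, then $\|x\|_m=x>2\tau$ for every $m>M/2$. Hence
$$\text{each integer }x\in(2\tau,\exp(M^{1-\varepsilon})]\text{ fails to be close to at least }c_0M/T^2\text{ integers in }(M/2,M].\tag{5}$$

## IV. Robust Remaindering with Random Moduli

We first arrange the possible moduli into boxes.

**Lemma 6.** *Fix $w\ge1$ and $y_1\ge y_2>0$. There is a disjoint union $\mathcal G$ of boxes with all $U_i\ge L^{y_2}$ and $Q\ge L^{y_1}$ that differs in $o(M)$ elements from*
$$\{m\in(M/2,M]:\ P_1(m)>L^{y_1},\ P_{w+1}(m)>L^{y_2}\}.$$
*In each box, the varying primes are the $w+1$ largest prime factors.*

*Proof.* Cut $(1,\infty)$ at the powers of $1+T^{-2}$. Only $O(T^3)$ of the resulting intervals meet $[L^{y_2},M]$, and each of these satisfies $\sum1/p\le2T^{-2}$.

Discard the integers with two prime factors, counted with multiplicity, in one such interval. Discard also those with a prime factor in an interval containing $L^{y_1}$ or $L^{y_2}$. This removes $O(M/T)$ integers.

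For each remaining $m$, let its $w+1$ largest prime factors vary within their intervals. They remain the largest prime factors, so the resulting sets are equal or disjoint. If such a set leaves $(M/2,M]$, then $m$ is within $O(MT^{-2})$ of an endpoint. Discard these sets as well. ∎

Put
$$R=\log\frac{M}{2e\tau},\qquad \kappa(\alpha)=1-\rho(1/\alpha)\ \ (0<\alpha<1),\qquad\kappa(0)=1 .$$
Since $\Gamma\ge20$, we have $R>1$ and $\log\Gamma\ll R$. The mean of $\log(m/4\tau)$ over $(M/2,M]$ is $R+o(1)$. Suppose that a set $\mathcal G$ has the same limiting density $\kappa'$ in every interval $(aM,bM]$ with $1/2\le a<b\le1$. For independent uniform moduli, the law of large numbers then gives
$$\sum_{i:\,m_i\in\mathcal G}\log\frac{m_i}{4\tau}=(\kappa'+o(1))LR\tag{6}$$
with probability tending to one.

**Theorem 1.** *Let $M\to\infty$, $\log L/\log\log M\to\infty$ and $\log L/\log M\to\alpha\in[0,1)$. Let $\tau=\tau(M)$ be an integer in $[1,M/20]$. Draw $m_1,\dots,m_L$ independently and uniformly from the integers in $(M/2,M]$. Then the following hold with probability tending to one.*

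1) *If $\alpha=0$, then*
$$\log D(\tau)=(1+o(1))\,L\log\frac M{2e\tau}.$$

2) *If $\alpha>0$ and $M/\tau=M^{o(1)}$, then*
$$(\kappa(\alpha)-o(1))\,L\log\frac M{2e\tau}\le\log D(\tau)\le(\kappa(\alpha)+o(1))\,L\log\frac M{e\tau}.$$
*In particular, $\log D(\tau)\sim(1-\rho(1/\alpha))L\log(M/\tau)$ if also $M/\tau\to\infty$.*

*Proof.* We may pass to subsequences. So we assume that each of $\Gamma$ and $\log\Gamma/\log L$ is either bounded or tends to infinity. Fix a small $\eta>0$.

*Lower bound when $\log\Gamma/\log L$ is bounded.* This case includes part 2). We choose $\mathcal G$ by Lemma 6.

- If $\alpha=0$, fix $A$ with $\Gamma\le L^{A-1}$, and take $w=4A+4$ and $y_1=y_2=2A+2$. The boxes have type I$(A)$. By Proposition 3, $\mathcal G$ has limiting density $\kappa'=1$.
- If $\alpha>0$, take $w=1$, $y_1=1+\eta$ and $y_2=\eta$. The boxes have type II$(\eta)$. The limiting density is $\kappa'=\Pr(V_1>\alpha(1+\eta),\,V_2>\alpha\eta)$, which tends to $\kappa(\alpha)$ as $\eta\to0$.

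In both cases Lemma 3, part 2), applies. Put $F=\exp((\kappa'-\eta)LR)\le M^L$. Call an integer $x\in(2\tau,F]$ *exceptional* if (4) fails for some box of $\mathcal G$. There are at most $M\exp(L^{2/3})$ exceptional integers.

Since $\alpha<1$, statement (5) applies to all of them. The probability that one of them is close to all the moduli is at most
$$M\exp(L^{2/3})\,(1-c_0/T^2)^L=o(1).$$

For every other $x\in(2\tau,F]$, define
$$W_x(m)=\begin{cases}m/4\tau&\text{if }m\in\mathcal G\text{ and }x\text{ is close to }m,\\0&\text{if }m\in\mathcal G\text{ and }x\text{ is not close to }m,\\1&\text{if }m\notin\mathcal G.\end{cases}$$
By (4), $\mathbb E_mW_x(m)\le1+o(1)$ uniformly in $x$. Therefore $\sum_x\prod_iW_x(m_i)$ has expectation at most $Fe^{o(L)}$. If (6) holds and one of these $x$ is close to all the moduli, the sum is at least $Fe^{\eta LR/2}$. Markov's inequality shows that this has probability $o(1)$. Thus $D(\tau)>F$ with probability tending to one. Now let $\eta\to0$.

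*Lower bound when $\log\Gamma/\log L\to\infty$.* Here $\alpha=0$. Since $\sum_i V_i=1$, we can fix $w$ so that, for all but a proportion $\eta+o(1)$ of the integers $m$, removing the $w+1$ largest prime factors leaves a cofactor $g\le M^\eta$. Apply Lemma 6 with $y_1=y_2=1$, and keep only the boxes with $g\le M^\eta$. By Lemma 3, part 1), each of them satisfies
$$\pi_{\mathcal B}(x)\le\Gamma^{o(1)}(1/\Gamma+M^{\eta-1})\le\Gamma^{-(1-2\eta)}\qquad(2\tau<x\le M^L).$$
With probability tending to one, at least $(1-2\eta)L$ moduli lie in these boxes. Condition on their indices and take a union bound over $x$. This gives $D(\tau)>\Gamma^{(1-5\eta)L}$ with probability tending to one. Let $\eta\to0$, and note that $R\sim\log\Gamma$.

*Upper bound by packing.* Let $b$ be the least common multiple of the moduli with $P_1(m_i)\le L/T^2$. It involves at most $L/T^2$ prime powers, each at most $M$, so $\log b\le L/T$. The integers with $P_1(m)>L/T^2$ have limiting density $\kappa(\alpha)$. By (1) and (6),
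$$\log D(\tau)\le(\kappa(\alpha)+o(1))L(R+\log2).$$
This completes part 2). It also completes part 1) when $\Gamma\to\infty$.

*Upper bound when $\alpha=0$ and $\Gamma$ is bounded.* We must remove the term $\log2$. Take $\mathcal G$ as in the first step, with $A=3$, and put $F=\lceil\exp((1+\eta)LR)\rceil$.

Condition on the indices and the values of the moduli outside $\mathcal G$. With probability tending to one there are $o(L)$ of them. By Proposition 2, the set $X_0$ of integers in $(2\tau,F)$ close to all of them has size at least $Fe^{-o(L)}$.

The other moduli are independent and uniform in $\mathcal G$. Relabel them $m_1,m_2,\dots$, reveal them in turn, and set
$$X_i=\{x\in X_{i-1}:\ x\text{ is close to }m_i\}.$$
Suppose that $|X_{i-1}|\ge\exp(L^{0.6})$, and put $H=\lceil T\rceil$. Apply Lemma 2, part 1), to the sets $hX_{i-1}$ and average over the boxes. This gives
$$\mathbb E_{m_i}\sum_{h\le H}\big|\mathbb E_{x\in X_{i-1}}\mathrm e(hx/m_i)\big|\le HL^{-3}.$$
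Except with conditional probability $H^2L^{-3}=o(1/L)$, the sum over $h$ is at most $1/H$. In that case the Erdős–Turán inequality, together with the boundedness of $\Gamma$, gives
$$|X_i|\ge|X_{i-1}|\,\frac{4\tau}{m_i}\,(1-O(1/T)).\tag{7}$$

With probability tending to one, (6) holds and (7) holds at every step that starts with at least $\exp(L^{0.6})$ elements. All factors in (7) are less than one. Induction therefore gives
$$|X_i|\ge F\exp(-(1+o(1))LR)\ge\exp(\eta LR/2)$$
at every step. The last set is nonempty, so $D(\tau)<F$. Let $\eta\to0$. ∎

**Example 1.** Let $\tau=\lfloor M/20\rfloor$ and $\alpha=0$. Almost every system has range $(10/e)^{(1+o(1))L}$, which is about $3.68^L$. For the same moduli, the packing bound is about $7.36^L$.

**Example 2.** Let $M/\tau\to\infty$ with $M/\tau=M^{o(1)}$. Table 1 gives the limit of $\log D(\tau)/(L\log(M/\tau))$. For $\alpha\ge1/2$ it equals $\log(1/\alpha)$.

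| $\alpha$ | $0$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ | $9/10$ |
|---|---|---|---|---|---|---|
| $\kappa(\alpha)$ | $1$ | $0.995$ | $0.951$ | $0.693$ | $0.405$ | $0.105$ |

*Table 1: The fraction of the packing exponent attained by $L=M^{\alpha+o(1)}$ random moduli.*

## V. Robust Remaindering with Pairwise Co-Prime Moduli

Random moduli share many small factors, whereas a conventional residue number system has none in common. We now show that shared factors are not needed.

**Theorem 2.** *Let $0<\eta\le1$. There is an integer $C=C(\eta)$ such that the following holds for all sufficiently large $L$. In each of the two cases below, there are $L$ pairwise co-prime moduli in $(M/2,M]$ with*
$$D(\tau)>\Big(\frac M{4\tau}\Big)^{(1-\eta)L}$$
*simultaneously for all the stated integers $\tau$.*

1) *$M=\lceil L^{2+\eta}\rceil$ and $ML^{-\eta^2/400}\le\tau\le M/20$.*

2) *$M=L^C$ and $1\le\tau\le M/20$.*

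*Proof.* We choose $L'=L-J$ main moduli from a single box $\mathcal B$, and $J=\lceil T^5\rceil$ auxiliary moduli from $\mathcal T$.

*The box.* In case 1), take the two adjacent cells that end at $\sqrt M$, and let $g=1$. This box has type II$(\eta/3)$.

In case 2), let $A=\lceil2/\eta\rceil+1$, $w=4A+4$, $g=1$ and $U_i=2^iL^2$. Choose $Q$ so that the product of the right endpoints of all the cells is $M$. Take $C$ so large that $Q\ge\max(L^{2A+2},M^{1-\eta/4})$. This box has type I$(A)$.

In both cases the elements of $\mathcal B$ equal $(1-o(1))M$, and every cell has at least $L^{1+\eta/4}$ primes.

*The strongly biased integers.* Let $\mathcal E$ be the set of integers $x\in[1,M^L]$ with $|\mathbb E_{m\in\mathcal B}\,\mathrm e(x/m)|>1/10$. Fixing $p_2,\dots,p_w$ splits $\mathcal B$ into at most $M$ boxes of type II. So Lemma 3, part 3), gives
$$|\mathcal E|\le M\exp(5T^3)\le\exp(T^4).$$
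Closeness implies $\|x/m\|\le1/5$, and $\cos(2\pi/5)>0.3$. Hence every $x\in[1,M^L]$ outside $\mathcal E$ satisfies $\pi_{\mathcal B}(x)\le11/13$.

*The main moduli.* Draw them independently and uniformly from $\mathcal B$. Fix $\tau$, and put $F=(M/4\tau)^{(1-\eta)L}$. We bound the probability that some $x\in(2\tau,F]\setminus\mathcal E$ is close to all of them.

In case 1), and in case 2) with $\Gamma\le L^{2/\eta}$, Lemma 3, part 2), applies. The probability is then at most
$$F\big((1+o(1))4\tau/M\big)^{L'}+\exp(L^{2/3})(11/13)^{L'}.$$

In case 2) with $\Gamma>L^{2/\eta}$, fix all the $p_i$ and apply Lemma 3, part 1), with $w=0$. This gives
$$\pi_{\mathcal B}(x)\le L^{1+o(1)}(1/\Gamma+1/Q)\le\Gamma^{-1+0.8\eta},$$
so the probability is at most $F\,\Gamma^{-(1-0.8\eta)L'}$.

Since $J=o(L)$ and $M/4\tau\ge5$, the sum of these bounds over all $\tau$ is at most $e^{-cL}$ for some $c=c(\eta)>0$. On the other hand, all the drawn primes are distinct with probability at least
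$$(1-L^{-\eta/4})^{(w+1)L}=e^{-o(L)}.$$
So there is a pairwise co-prime choice of main moduli that excludes every $x\in(2\tau,F]\setminus\mathcal E$, for every stated $\tau$.

*The auxiliary moduli.* Draw them independently and uniformly from $\mathcal T$. By Lemma 5, except with probability $\exp(T^4)(1-c_0)^J=o(1)$, every $x\in\mathcal E$ above $M/4$ has $\|x/m\|>1/5$ for some auxiliary modulus $m$. Such an $x$ is not close to $m$ for any $\tau\le M/20$. Integers in $(2\tau,M/4]$ are close to no modulus.

The drawn primes are distinct except with probability $O(J^2/T^{19})=o(1)$. They are at most $3T^{20}$ or at least $Q_0$, while the primes of the main moduli lie in $(L,M/L]$. Hence all $L$ moduli are pairwise co-prime, and $D(\tau)>F$. ∎

**Remark 1.** By (1), any $L$ moduli of size at most $M$ satisfy $D(\tau)\le4\tau(M/2\tau)^L$. So Theorem 2 is optimal up to the factor $1-\eta$ in the exponent and a factor of two in $\tau$.

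**Remark 2.** A pairwise co-prime set of integers up to $M$ contains at most $\sqrt M$ composite numbers. Lowering the exponent $2$ in case 1) would therefore require most moduli to be prime. Our method does not apply to prime moduli.

## VI. Conclusion

We determined the asymptotic worst-case dynamic range of almost all systems of $L$ moduli in $(M/2,M]$, for $\tau\le M/20$ and $L$ growing faster than every power of $\log M$. For $L=M^{o(1)}$, the range follows the product of the ratios $m_i/4\tau$ at every such error level. For $L=M^{\alpha+o(1)}$ with $0<\alpha<1$, and $M/\tau=M^{o(1)}$ tending to infinity, the exponent is reduced by the factor $1-\rho(1/\alpha)$. We also obtained nearly optimal pairwise co-prime systems of polynomial size.

Three questions remain open. For $\alpha>0$ and bounded $M/\tau$, our bounds differ by a factor of two in $\tau$. For $\alpha>0$ and $M/\tau$ a fixed power of $M$, we have not determined the range. Finally, the reconstruction in Proposition 1 is an exhaustive search, and we do not know an efficient algorithm for these moduli.
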